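\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\title{Finite Quadratic Variation of the Accelerated Gradient Method for Multiobjective Optimization: Continuous and Discrete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex problems with bounded level sets, the multiobjective inertial system (MAVD) with $\alpha=3$ and the accelerated method (MAG-GM) are known to converge to weakly Pareto optimal points. We strengthen both theorems to uniform quantitative statements. Every bounded trajectory or sequence of iterates in $\R^n$ has finite quadratic variation: along any increasing sequence of times, the squared increments sum to $O(n^3R^2)$, where $R$ measures the size of the orbit. At most $21nR^2/\eps^2$ of these increments exceed $\eps$. The constants do not depend on the objectives, their number or their smoothness. The exponent $2$ is optimal, since a smooth convex function on $\R^2$ with Lipschitz gradient can produce an orbit of infinite $p$-variation for every $p<2$. The factor $n$ in the second bound is also optimal.
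\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m:\R^n\to\R$ be convex and continuously differentiable. We study accelerated methods for the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)).\tag{MOP}
\end{equation}

First-order methods for \eqref{MOP} include the steepest descent method of Fliege and Svaiter \cite{FS} and the accelerated proximal gradient method of Tanabe et al.\ \cite{TFY1,TFY2}. On the continuous side, Sonntag and Peitz \cite{SP1} introduced
\begin{equation}\label{MAVD}
\frac{\alpha}{t}\dot x(t)+\proj_{C(x(t))+\ddot x(t)}(0)=0,\tag{MAVD}
\end{equation}
where $C(x)$ is the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. They proved that trajectories converge when $\alpha>3$. Their discrete method \cite{SP2}, equipped with the momentum rule of \cite{TFY2}, reads
\begin{equation}\label{MAG}
\left\{\begin{aligned}
t_{k+1}&=\sqrt{t_k^2-at_k+b}+\tfrac12,\\
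y_k&=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),\\
x_{k+1}&=y_k-s\,\proj_{C(y_k)}\Big(\frac{y_k-x_k}{s}\Big).
\end{aligned}\right.\tag{MAG-GM}
\end{equation}
The choice $a=0$ corresponds to the critical value $\alpha=3$.

For $m=1$, point convergence in the critical case was proved by Jang and Ryu \cite{JR} and by Bo\c{t}, Fadili and Nguyen \cite{BFN}. Yin \cite{Yin} proved it for \eqref{MAVD} with $\alpha=3$ and for \eqref{MAG}, assuming bounded level sets. Huang \cite{Huang} treated composite problems under a weaker assumption. He also showed that $\sum_k\|x_k-x_{k-1}\|^2<\infty$, an estimate that concerns only consecutive iterates and does not itself imply convergence.

Several natural strengthenings of these theorems are false, already for $m=1$. Morteza \cite{Mor} constructed bounded nonconvergent trajectories for every $0<\alpha<3$. Ryu \cite{Ryu} found a convex $C^1$ function on $\R^2$ with a trajectory of infinite length at $\alpha=3$. In infinite dimensions, FISTA need not converge in norm \cite{Weak}. By contrast, bounded orbits of convex gradient flows in $\R^n$ obey a universal length bound \cite{MP,DDDL}.

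To ask what replaces that bound under acceleration, define for a curve or sequence $x$
\[
\cV_p(x):=\sup\sum_{i=1}^N\|x(\tau_i)-x(\tau_{i-1})\|^p,\qquad
\cN_\eps(x):=\sup\#\{i:\|x(\tau_i)-x(\tau_{i-1})\|>\eps\}.
\]
Both suprema run over \emph{all} finite increasing families of times $\tau_0<\dots<\tau_N$. Thus $\cV_1$ is the length, and we call $\cV_2$ the quadratic variation. The quantity $\cN_\eps$ counts $\eps$-fluctuations, a standard measure of convergence when no uniform rate is available \cite{KS}. Point convergence says exactly that $\cN_\eps(x)<\infty$ for every $\eps>0$. This leaves two questions.
\begin{itemize}
\item \textit{Is there a bound on $\cN_\eps$ that is uniform over all convex problems?}
\item \textit{For which $p$ must an orbit of the critical dynamics have finite $p$-variation?}
\end{itemize}
Our answer is the pair of estimates
\begin{equation}\label{main}
\cN_\eps(x)\le\frac{21\,nR^2}{\eps^2}\quad(\eps>0),\qquad\qquad
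\cV_2(x)\le3\cdot10^4\,n^3R^2 .
\end{equation}
To our knowledge they are new even for $m=1$. Writing $D$ for the diameter of the orbit, we prove the following.
\begin{itemize}
\item \textbf{Trajectories.} Every bounded solution of \eqref{MAVD} with $\alpha=3$, started from rest at $x_0$ at time $1$, satisfies \eqref{main} with $R^2=D^2+\frac12D\|\proj_{C(x_0)}(0)\|$ (Theorem~\ref{thm:cont}).
\item \textbf{Iterates.} Every bounded sequence generated by \eqref{MAG} satisfies \eqref{main} with $R=3D/(1-a)$ (Theorem~\ref{thm:disc}). In both settings it follows that $\cN_\eps=o(\eps^{-2})$ and that the orbit converges to a weakly Pareto optimal point. The point convergence theorems of \cite{Yin} are therefore special cases.
\item \textbf{Sharpness.} In the critical case, $o(\eps^{-2})$ cannot be improved, and $\cV_p$ can be infinite for every $p<2$. This happens for one fixed coercive $C^\infty$ convex function on $\R^2$ with Lipschitz gradient. Moreover, the factor $n$ in the first bound cannot be replaced by $o(n)$. These statements hold in both continuous and discrete time (Theorem~\ref{thm:sharp}).
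\end{itemize}

The proofs in \cite{JR,BFN,Yin} subtract the energies attached to two cluster points. We apply this cancellation to two arbitrary \emph{later points of the orbit}, in the spirit of the theory of self-contracted curves \cite{MP,DDDL}. We also replace the $m$ objective values by one scalar, the work done along the orbit. The result is a purely geometric inequality, from which \eqref{main} follows.

Section~\ref{sec:pre} fixes the setting and proves the geometric estimate. Sections~\ref{sec:dyn} and~\ref{sec:alg} apply it to the dynamical system and to the algorithm. Section~\ref{sec:sharp} contains the examples.

\section{Preliminary}\label{sec:pre}
\subsection{Notation and Pareto optimality}
The space $\R^n$ carries the Euclidean inner product and norm. We write $B(z,\rho)$ for an open ball, $\bar B(z,\rho)$ for its closure, $\proj_C$ for the projection onto a closed convex set $C$, and $c_+=\max\{c,0\}$. A point $x^*$ is \emph{weakly Pareto optimal} if no $y$ satisfies $f_i(y)<f_i(x^*)$ for all $i$.

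\subsection{Assumption}
\begin{assum}\label{A1}
Each $f_i$ is convex and continuously differentiable.
\end{assum}
\begin{assum}\label{A2}
Each $\nabla f_i$ is $L$-Lipschitz, and $0<s\le1/L$.
\end{assum}
\begin{remark}
Assumption~\ref{A2} is needed only for the algorithm. Our theorems also require the orbit to be bounded. Both dynamics stay in $\{x:F(x)\le F(x_0)\}$ \cite{Yin}, so this is weaker than the level set assumption made there.
\end{remark}

\subsection{Variation estimates}
\begin{lemma}\label{lem:basic}
Let $x$ be a sequence, or a locally Lipschitz curve on $[1,\infty)$. If $\cV_2(x)<\infty$, then $x$ converges and $\eps^2\cN_\eps(x)\to0$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Let $x_{\le T}$ and $x_{\ge T}$ be the restrictions to times before and after $T$. We have $\cV_2(x_{\le T})+\cV_2(x_{\ge T})\le\cV_2(x)$ and $\cV_2(x_{\le T})\to\cV_2(x)$ as $T\to\infty$. Hence $\cV_2(x_{\ge T})\to0$, and $x$ is Cauchy. Finally,
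\[
\eps^2\cN_\eps(x)\le\eps\cV_1(x_{\le T})+\eps^2+\cV_2(x_{\ge T}).
\]
Let $\eps\to0$ and then $T\to\infty$.
\end{proof}

The next lemma is the core of the paper. Its proof uses two standard tools: the trace--rank inequality behind the Welch bound \cite{Welch}, and the determinant-doubling argument familiar from linear bandits \cite{APS}.

\begin{lemma}\label{lem:geo}
Let $z_0,\dots,z_N\in\R^n$ form a set of diameter at most $1$, with $z_N=0$, and put $d_i=z_i-z_{i-1}$. Let $0<A_0<\dots<A_N$, and let $\beta_i\ge0$ satisfy $\sum_i\beta_i\le1$. Suppose that
\begin{align}
\|d_i\|&\le\log(A_i/A_{i-1})&&(1\le i\le N),\label{H1}\\
\ip{d_i}{z_j}&\ge-\beta_i-\frac{A_i-A_{i-1}}{A_j}&&(1\le i\le j\le N).\label{H2}
\end{align}
Then
\begin{itemize}
\item[(i)] $\#\{i:\|d_i\|>\eps\}\le21n/\eps^2$ for every $\eps>0$;
\item[(ii)] $\sum_i\|d_i\|^2\le3\cdot10^4n^3$.
\end{itemize}
\end{lemma}
\begin{proof}
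Since $|c|=c+2(-c)_+$, condition \eqref{H2} gives, for every $j$,
\begin{equation}\label{col}
\sum_{i\le j}|\ip{d_i}{z_j}|\le\ip{z_j-z_0}{z_j}+2(1+1)\le5 .
\end{equation}

(i) We may assume $\eps<1$. Applying \eqref{col} to $j$ and $j-1$ gives $\sum_{i<j}|\ip{d_i}{d_j}|\le10$ for every $j$. Suppose that $M$ of the $d_i$ are longer than $\eps$, and let $G$ be the Gram matrix of the corresponding unit vectors. It has trace $M$, rank at most $n$, and entries in $[-1,1]$. Therefore
\[
\frac{M^2}{n}\le\sum_{i,j}G_{ij}^2\le\sum_{i,j}|G_{ij}|\le M+\frac{20M}{\eps^2},
\]
which proves (i).

(ii) Put $e_i=-\beta_i-\ip{d_i}{z_{i-1}}$, so that $e_i\le\|d_i\|$. Summing $\|d_i\|^2=\|z_i\|^2-\|z_{i-1}\|^2-2\ip{d_i}{z_{i-1}}$ yields
\begin{equation}\label{sume}
\sum_i\|d_i\|^2\le2+2\sum_ie_i .
\end{equation}
The indices with $e_i>0$ are partitioned by the sets
\[
I_l=\{i:\ 2^{-l}\|d_i\|<e_i\le2^{1-l}\|d_i\|\},\qquad l\ge1 .
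\]
Fix $l$ and write $\theta=2^{-l}$. We estimate $\sum_{i\in I_l}e_i$ in three steps.

\emph{Step 1: pivots.} Start from the matrix $\Sigma_N=(\theta/4)^2\,\mathrm{Id}$ and proceed backwards through $i=N,\dots,1$. If $\|\Sigma_i^{-1/2}z_{i-1}\|>1$, call $i-1$ a \emph{pivot} and set $\Sigma_{i-1}=\Sigma_i+z_{i-1}z_{i-1}^{\top}$. Otherwise set $\Sigma_{i-1}=\Sigma_i$.

Let $P$ be the number of pivots. Each pivot at least doubles the determinant and raises the trace by at most $1$. The arithmetic--geometric mean inequality then gives $2^{P/n}\le1+4^{l+2}P/n$. The function $p\mapsto(2^p-1)/p$ is increasing and exceeds $4^{l+2}$ at $p=10l$. Hence $P<10nl$. By the form of $\Sigma_i$ and by \eqref{col},
\begin{equation}\label{piv}
\|\Sigma_i^{1/2}d_i\|\le\frac\theta4\|d_i\|+\pi_i,\qquad
\pi_i:=\sum_{\text{pivots }j\ge i}|\ip{d_i}{z_j}|,\qquad \sum_i\pi_i\le5P .
\end{equation}

\emph{Step 2: groups.} Let $\eta=\min\{1,3\cdot2^{-l/(2n)}\}$. Partition the closed unit ball into at most $2^{l/2}$ cells of diameter at most $2\eta$. For $\eta=1$ one cell suffices; otherwise use an $\eta$-net with at most $(3/\eta)^n$ points.

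Now divide $I_l$ into groups. If $i-1$ is a pivot, then $i$ forms a group by itself. The other indices are grouped according to the matrix $\Sigma_i$ and the cell containing $\Sigma_i^{-1/2}z_{i-1}$. The number of groups is at most
\[
P+(P+1)2^{l/2}\le20\,nl\,2^{l/2}.
\]
Two indices $i,k$ in the same group satisfy $\|\Sigma_i^{-1/2}(z_{k-1}-z_{i-1})\|\le2\eta$.

\emph{Step 3: the sum over one group.} Let $k$ be the largest index of a group. Call an index $i$ of this group \emph{early} if $A_i\le\theta A_{k-1}$, and \emph{late} otherwise. An early index satisfies $i\le k-1$, so \eqref{H2} and \eqref{piv} give
\[
e_i=-\beta_i-\ip{d_i}{z_{k-1}}+\ip{d_i}{z_{k-1}-z_{i-1}}
\le\frac{A_i-A_{i-1}}{A_{k-1}}+\frac\theta2\|d_i\|+2\eta\pi_i .
\]
As $\theta\|d_i\|<e_i$, we obtain
\[
e_i\le\frac{2(A_i-A_{i-1})}{A_{k-1}}+4\eta\pi_i .
\]
The fractions sum to at most $2\theta$ over the early indices of the group.

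Let $i_1$ be the first late index. By \eqref{H1} and $A_{i_1}>\theta A_{k-1}$, we have $\sum_{i_1<i<k}\|d_i\|\le\log(1/\theta)\le l$. Also $\|d_{i_1}\|,\|d_k\|\le1$. So the sum of $e_i$ over the late indices is at most $2\theta(l+2)$.

Adding over all groups gives
\[
\sum_{i\in I_l}e_i\le20\eta P+20\,nl\,2^{l/2}\cdot2\theta(l+3)
\le600\,nl\,2^{-l/(2n)}+160\,nl^2\,2^{-l/2}.
\]
Finally, $\sum_{l\ge1}l\,2^{-l/(2n)}\le(2n/\log2)^2\le9n^2$ and $\sum_{l\ge1}l^22^{-l/2}\le49$. Thus $\sum_ie_i\le13240\,n^3$, and \eqref{sume} proves (ii).
\end{proof}

\section{Dynamical system}\label{sec:dyn}
We work with the Cauchy problem
\begin{equation}\label{CP}
\frac3t\dot x(t)+\proj_{C(x(t))+\ddot x(t)}(0)=0,\qquad x(1)=x_0,\quad\dot x(1)=0.\tag{CP}
\end{equation}
A solution is a $C^1$ curve on $[1,\infty)$ whose derivative is locally absolutely continuous and which satisfies the equation almost everywhere. For existence with Lipschitz gradients, see \cite{SP1}. We do not need uniqueness. Put
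\[
g=-\ddot x-\frac3t\dot x,\qquad v=x+\frac t2\dot x .
\]
The equation and the variational inequality for projections give, almost everywhere,
\begin{equation}\label{gprop}
g\in C(x),\qquad\ip{\nabla f_i(x)}{\dot x}\le\ip g{\dot x}\quad(1\le i\le m),\qquad\dot v=-\frac t2\,g .
\end{equation}
For a bounded solution, let $D$ be the diameter of its range and define $R\ge D$ by
\begin{equation}\label{Rc}
R^2=D^2+\tfrac12D\,\|\proj_{C(x_0)}(0)\| .
\end{equation}

\subsection{Properties of the trajectory}
We use the Lyapunov function of Su, Boyd and Cand\`es \cite{SBC}, with the objective gap replaced by the work of $g$.

\begin{lemma}\label{lem:cont}
Suppose Assumption~\ref{A1} holds, and let $x$ be a bounded solution of \eqref{CP}. For every $T>1$,
\begin{itemize}
\item[(i)] $\|\dot x(T)\|\le2R/T$;
\item[(ii)] there is a function $\mu\ge0$ with $\int_1^T\mu\le R^2$ such that
\[
\ip{\dot x(t)}{x(\tau)-x(T)}\ge-\mu(t)-\frac{R^2t}{\tau^2}\qquad(1\le t\le\tau\le T).
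\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $z=x(T)$ and $\phi(t)=-\int_t^T\ip g{\dot x}$. By \eqref{gprop},
\begin{equation}\label{work}
f_i(x(\tau))-f_i(x(t))\le\phi(\tau)-\phi(t)\qquad(t\le\tau\le T,\ 1\le i\le m).
\end{equation}
Since $g(t)\in C(x(t))$, convexity gives $\ip{g(t)}{x(\tau)-x(t)}\le\phi(\tau)-\phi(t)$. Define $r(t)=\ip{g(t)}{x(t)-z}-\phi(t)$. Then, for almost every $t$ and all $\tau\in[t,T]$,
\begin{equation}\label{fwd}
r(t)\ge0,\qquad\ip{g(t)}{x(\tau)-z}\le r(t)+\phi(\tau).
\end{equation}

The function $\cE(t)=\frac{t^2}2\phi(t)+\|v(t)-z\|^2$ is absolutely continuous on $[1,T]$, and
\[
\dot\cE=t\phi+\frac{t^2}2\ip g{\dot x}-t\ip g{v-z}=-tr .
\]
By \eqref{work} and convexity, $\phi(1)\le\min_i(f_i(x_0)-f_i(z))\le D\|\proj_{C(x_0)}(0)\|$. Hence $\cE(1)\le R^2$. Since $\cE(T)=\frac{T^2}4\|\dot x(T)\|^2$, we obtain (i) together with
\[
\int_1^Ttr(t)\,dt\le R^2,\qquad\phi(\tau)\le\frac{2R^2}{\tau^2}.
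\]

Now $\dot x(t)=-t^{-3}\int_1^tu^3g(u)\,du$. Inserting \eqref{fwd} proves the inequality in (ii) with $\mu(t)=t^{-3}\int_1^tu^3r(u)\,du$. By Tonelli's theorem, $\int_1^T\mu\le\frac12\int_1^Tur(u)\,du\le R^2$.
\end{proof}

\subsection{Quadratic variation and point convergence with $\alpha=3$}
\begin{theorem}\label{thm:cont}
Suppose Assumption~\ref{A1} holds. Let $x$ be a bounded solution of \eqref{CP}, and let $R$ be given by \eqref{Rc}. Then
\[
\cN_\eps(x)\le21\,nR^2/\eps^2\quad(\eps>0),\qquad\cV_2(x)\le3\cdot10^4\,n^3R^2 .
\]
Moreover, $\cN_\eps(x)=o(\eps^{-2})$ as $\eps\to0$, and $x(t)$ converges to a weakly Pareto optimal solution of \eqref{MOP}.
\end{theorem}
\begin{proof}
We may assume $D>0$. Given $1\le\tau_0<\dots<\tau_N=T$, take $\mu$ from Lemma~\ref{lem:cont} and set
\[
z_i=\frac{x(\tau_i)-x(T)}R,\qquad A_i=\tau_i^2,\qquad\beta_i=\frac1{R^2}\int_{\tau_{i-1}}^{\tau_i}\mu .
\]
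Part (i) of that lemma holds at every time, and integrating it over $[\tau_{i-1},\tau_i]$ gives \eqref{H1}. Integrating part (ii) with $\tau=\tau_j$ gives \eqref{H2}. Lemma~\ref{lem:geo} now yields both bounds. By Lemma~\ref{lem:basic}, $\cN_\eps(x)=o(\eps^{-2})$ and $x(t)$ has a limit $x^*$.

Suppose that $f_i(y)<f_i(x^*)$ for all $i$. Then $\ip{\nabla f_i(x^*)}{y-x^*}<0$ for all $i$, so $\ip{g(t)}{y-x^*}\le-c<0$ for almost all large $t$. By \eqref{gprop}, $v$ is unbounded. This contradicts $\|v-x\|\le R$.
\end{proof}

\section{Algorithm}\label{sec:alg}
Consider \eqref{MAG} with $x_1=x_0$, $t_1=1$, $a\in[0,1)$ and $b\in[a^2/4,1/4]$. Write
\[
\Delta_k=x_k-x_{k-1},\quad\gamma_k=\frac{t_k-1}{t_{k+1}},\quad\zeta_k=at_k+\tfrac14-b,\quad g_k=\frac{y_k-x_{k+1}}s,\quad v_k=x_k+(t_k-1)\Delta_k .
\]
Note that $\gamma_1=0$ and $\zeta_k\ge0$. The recursion for $t_k$ gives
\begin{equation}\label{tk}
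t_{k+1}^2-t_{k+1}=t_k^2-\zeta_k,\qquad t_{k+1}\ge t_k+\frac{1-a}2,\qquad0\le\gamma_k\le1-\frac1{t_k}.
\end{equation}
Directly from the definitions,
\begin{equation}\label{vk}
y_k=x_k+\frac{v_k-x_k}{t_{k+1}},\qquad v_{k+1}=v_k-st_{k+1}g_k,\qquad x_{k+1}=x_k+\frac{v_{k+1}-x_k}{t_{k+1}} .
\end{equation}
If $\{x_k\}$ is bounded, let $D$ be its diameter and put $R=3D/(1-a)$.

\subsection{Properties of the generated sequence}
We first recall two inequalities from \cite{SP2,Yin}, with their short proof.

\begin{lemma}\label{lem:step}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. For all $k\ge1$ and $z\in\R^n$,
\begin{align}
2s\max_i\big(f_i(x_{k+1})-f_i(x_k)\big)&\le\gamma_k^2\|\Delta_k\|^2-\|\Delta_{k+1}\|^2,\label{sa}\\
2s\min_i\big(f_i(x_{k+1})-f_i(z)\big)&\le\|y_k-z\|^2-\|x_{k+1}-z\|^2.\label{sb}
\end{align}
\end{lemma}
\begin{proof}
Convexity and the descent lemma give
\[
2s\big(f_i(x_{k+1})-f_i(z)\big)\le2s\ip{\nabla f_i(y_k)}{x_{k+1}-z}+\|x_{k+1}-y_k\|^2 .
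\]
With $g_k$ in place of $\nabla f_i(y_k)$, the right side equals $\|y_k-z\|^2-\|x_{k+1}-z\|^2$. Since $g_k\in C(y_k)$, averaging over $i$ proves \eqref{sb}. The projection satisfies $\ip{\nabla f_i(y_k)-g_k}{x_{k+1}-x_k}\le0$ for every $i$, so the choice $z=x_k$ proves \eqref{sa}.
\end{proof}

The discrete counterpart of Lemma~\ref{lem:cont} involves an extra term of indefinite sign. We control it by exchanging two sums, as in \cite{TFY2,Yin}.

\begin{lemma}\label{lem:disc}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold and $\{x_k\}$ is bounded. For every $K\ge2$,
\begin{itemize}
\item[(i)] $\|\Delta_K\|\le2R\log\frac K{K-1}$;
\item[(ii)] there are $\mu_1,\dots,\mu_{K-1}\ge0$ with $\sum_k\mu_k\le R^2$ such that
\[
\ip{\Delta_{k+1}}{x_j-x_K}\ge-\mu_k-\frac{R^2k}{j^2}\qquad(1\le k<j\le K).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $z=x_K$, and define
\[
\phi_k=\sum_{l=k}^{K-1}\big(\|\Delta_{l+1}\|^2-\gamma_l^2\|\Delta_l\|^2\big),\qquad r_k=\|y_k-z\|^2-\|x_{k+1}-z\|^2-\phi_{k+1}.
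\]
Let $k<j\le K$. Summing \eqref{sa} gives $2s(f_i(x_{k+1})-f_i(x_j))\ge\phi_{k+1}-\phi_j$ for every $i$. By \eqref{sb},
\[
\|y_k-x_j\|^2-\|x_{k+1}-x_j\|^2\ge\phi_{k+1}-\phi_j .
\]
The case $j=K$ says that $r_k\ge0$. Subtracting the definition of $r_k$ gives
\begin{equation}\label{dfwd}
2\ip{\Delta_{k+1}-\gamma_k\Delta_k}{x_j-z}\ge-r_k-\phi_j\qquad(k<j\le K).
\end{equation}

Set $\cE_k=t_k^2\phi_k+\|v_k-z\|^2$. Apply the identity
\[
\|tw-(t-1)x_k-z\|^2=t\|w-z\|^2-(t-1)\|x_k-z\|^2+t(t-1)\|w-x_k\|^2
\]
with $t=t_{k+1}$ to $w=y_k$ and to $w=x_{k+1}$. By \eqref{vk}, the difference is
\[
\|v_k-z\|^2-\|v_{k+1}-z\|^2=t(r_k+\phi_{k+1})+t(t-1)(\phi_{k+1}-\phi_k).
\]
In view of \eqref{tk}, this means
\begin{equation}\label{dE}
\cE_k-\cE_{k+1}=t_{k+1}r_k+\zeta_k\phi_k .
\end{equation}

We claim that $\sum_{k\le j}\zeta_k\phi_k\ge0$ for every $j<K$. Let $Z_l=\sum_{k\le l}\zeta_k$. The ratio $\zeta_k/t_k$ is nonincreasing, and $\sum_{k\le l}t_k\ge t_l^2$ by \eqref{tk}. Hence $Z_l\ge t_l\zeta_l$, and so $Z_{l-1}\ge(1-1/t_l)Z_l\ge\gamma_l^2Z_l$. Now
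\[
\sum_{k\le j}\zeta_k\phi_k=\sum_{l=1}^{K-1}Z_{\min\{l,j\}}\big(\|\Delta_{l+1}\|^2-\gamma_l^2\|\Delta_l\|^2\big).
\]
Since $\gamma_1=0$ and $\gamma_l\le1$, each $\|\Delta_l\|^2$ has a nonnegative total coefficient on the right. This proves the claim.

Next, $\phi_1=\phi_2+\|\Delta_2\|^2$, and $\phi_2\le\|x_1-z\|^2$ because $r_1\ge0$ and $y_1=x_1$. So $\cE_1\le3D^2$. Summing \eqref{dE} gives
\begin{equation}\label{dbound}
\cE_j+\sum_{k<j}t_{k+1}r_k\le3D^2\qquad(1\le j\le K).
\end{equation}
Here $\cE_K=(t_K-1)^2\|\Delta_K\|^2$ and $t_K-1\ge(1-a)(K-1)/2$. Therefore
\[
\|\Delta_K\|\le\frac{2R}{\sqrt3\,(K-1)}\le\frac{2R\log2}{K-1}\le2R\log\frac K{K-1},
\]
which is (i). From \eqref{dbound} we also get $\sum_{k<K}t_{k+1}r_k\le R^2$ and $\phi_j\le3D^2/t_j^2\le2R^2/j^2$.

Define $\mu_0=0$ and $\mu_k=r_k+\gamma_k\mu_{k-1}$. For fixed $j$, induction on $k$ in \eqref{dfwd} gives
\[
2\ip{\Delta_{k+1}}{x_j-z}\ge-\mu_k-2R^2k/j^2,
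\]
which implies the inequality in (ii). Finally, summing $t_{k+1}r_k=t_{k+1}\mu_k-(t_k-1)\mu_{k-1}$ shows that $\sum_{k<K}\mu_k\le\sum_{k<K}t_{k+1}r_k\le R^2$.
\end{proof}

\subsection{Quadratic variation and point convergence}
\begin{theorem}\label{thm:disc}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Let $x=\{x_k\}_{k\ge1}$ be generated by \eqref{MAG} with $a\in[0,1)$ and $b\in[a^2/4,1/4]$. Suppose that it has finite diameter $D$, and let $R=3D/(1-a)$. Then
\[
\cN_\eps(x)\le21\,nR^2/\eps^2\quad(\eps>0),\qquad\cV_2(x)\le3\cdot10^4\,n^3R^2 .
\]
Moreover, $\cN_\eps(x)=o(\eps^{-2})$ as $\eps\to0$, and $x_k$ converges to a weakly Pareto optimal solution of \eqref{MOP}.
\end{theorem}
\begin{proof}
We may assume $D>0$. Given $1\le k_0<\dots<k_N=K$, set
\[
z_i=\frac{x_{k_i}-x_K}R,\qquad A_i=k_i^2,\qquad\beta_i=\frac1{R^2}\sum_{k=k_{i-1}}^{k_i-1}\mu_k .
\]
Sum the two parts of Lemma~\ref{lem:disc} over the steps from $k_{i-1}$ to $k_i$, using $k\le(k+1)^2-k^2$. This gives \eqref{H1} and \eqref{H2}. Lemmas~\ref{lem:geo} and~\ref{lem:basic} yield the three estimates and a limit $x^*$. Clearly $y_k\to x^*$ as well.

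If $f_i(y)<f_i(x^*)$ for all $i$, then $\ip{g_k}{y-x^*}\le-c<0$ for large $k$, and $v_k$ is unbounded by \eqref{vk}. But \eqref{dbound} with $j=K$ gives $\|v_K-x_K\|^2\le3D^2$ for every $K$, a contradiction.
\end{proof}

\begin{remark}
The variation estimates use the objectives only through \eqref{sa} and \eqref{sb}. For convex composite objectives, the same two inequalities hold for FISTA \cite[Lemma 2.3]{BT} and for the multiobjective accelerated proximal gradient method \cite[Theorem 4.1]{Huang}. Hence \eqref{main} also holds for bounded sequences of those methods with the present momentum rule.
\end{remark}

\section{Sharpness}\label{sec:sharp}
In this section $m=1$. Taking $f_1=\dots=f_m$ transfers the examples to any $m$. Fix $L>0$ and one of the two critical dynamics: either \eqref{CP}, or \eqref{MAG} with $a=0$, $b\in[0,1/4]$ and $0<s\le1/L$. The \emph{orbit of $f$} is the pair $(x,v)$ produced by that dynamics for the objective $f$.

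We borrow several ideas. Nearly conical potentials come from Ryu \cite{Ryu}. For $\alpha<3$, Morteza \cite{Mor} used a fast oscillation to drive a transversal motion, and added successively weaker potentials inside a flat set of minimizers. The tour of coordinate directions in Theorem~\ref{thm:sharp}(ii) is modelled on Baillon's example \cite{Bai}. The main new ingredient is Lemma~\ref{lem:osc}, which produces of order $\eps^{-2}$ fluctuations of size $\eps$ at $\alpha=3$.

Let $h$ be convex with Lipschitz gradient. Its \emph{reference curve from $p$} is the solution of
\begin{equation}\label{ref}
\dot X=\frac2t(V-X),\qquad\dot V=-\frac t2\nabla h(X),\qquad X(0)=V(0)=p .
\end{equation}
This is $\ddot X+\frac3t\dot X+\nabla h(X)=0$ started from rest at time $0$, which has a unique global solution \cite[Theorem 1]{SBC}. With $\cE_z=\frac{t^2}2h(X)+\|V-z\|^2$, we have
\begin{gather}
t^2X(t)=t_0^2X(t_0)+\int_{t_0}^t2uV(u)\,du\qquad(0\le t_0\le t),\label{avg}\\
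\dot\cE_z=-t\big(\ip{\nabla h(X)}{X-z}-h(X)\big).\label{Ez}
\end{gather}
By \eqref{avg} and Gronwall's inequality, the distance $\max\{\|X-\tilde X\|,\|V-\tilde V\|\}$ between two solutions of the system grows on $[t_0,T]$ by a factor of at most $\exp(\mathrm{Lip}(\nabla h)T^2/4)$, uniformly in $t_0$. The same argument shows that, on bounded time intervals, reference curves and solutions of \eqref{CP} depend continuously on the gradient under locally uniform convergence. For finitely many iterations of \eqref{MAG} this is immediate. In particular, any finite lower bound on $\cN_\eps$ survives small perturbations of the gradient.

\subsection{A planar building block}
\begin{lemma}\label{lem:osc}
Let $c_0=10^{-7}$ and $p=(1/3,0)$. For every sufficiently small $\eps>0$ there is a coercive convex $h\in C^\infty(\R^2)$ with Lipschitz gradient such that $h$ has a unique minimizer, this minimizer lies in $B(p,1/2)$, and the reference curve from $p$ satisfies $\cN_{\eps/2}(X)\ge c_0\eps^{-2}$.
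\end{lemma}
\begin{proof}
\emph{Step 1: the function.} Write points of $\R^2$ as $(y,\eps u)$. Put $\kappa=10^{-3}$, $\Lambda=\kappa\eps^{-2}$, and
\[
r=\sqrt{y^2+e^{-6\Lambda}},\quad\ell=\log r,\quad q(\ell,u)=\tfrac12(u-\cos\kappa\ell)^2,\quad H(r,u)=r+\eps^2r\,(25\ell+q).
\]
On the ellipse $Q=\{y^2+u^2\le4\}$ we have $-3\Lambda\le\ell\le1$. So, for small $\eps$, both $H/r$ and $H_r$ lie in $[1/2,2]$ on $Q$. The Hessian of $H$ in $(r,u)$ is
\[
\eps^2\begin{pmatrix}(25+q_\ell+q_{\ell\ell})/r&q_u+q_{u\ell}\\ q_u+q_{u\ell}&r\end{pmatrix}.
\]
It is positive definite on $Q$, because $|q_\ell+q_{\ell\ell}|\le1$ and $|q_u+q_{u\ell}|\le4$. Since $H_r>0$ and $d^2r/dy^2>0$, the Hessian in $(y,u)$ is also positive definite on $Q$, hence on a bounded open neighbourhood $O$ of $Q$.

Let $\chi$ be a smooth compactly supported cutoff equal to $1$ on $O$. Let $\varphi$ be smooth, convex, zero exactly on $(-\infty,4]$, and eventually affine. Set
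\[
h=\chi H+M\varphi(y^2+u^2).
\]
The second term has positive definite Hessian outside $Q$, so $h$ is convex for large $M$. It is coercive, has bounded Hessian, and equals $H$ on $Q$. Its unique minimizer is given by $y=0$ and $u=\cos(3\kappa\Lambda)$.

\emph{Step 2: a priori bounds.} Along the reference curve put $w=t^2r$ and $\tau=\log t$, and let a prime denote $d/d\tau$. Let $[0,t_*]$ be the largest initial subinterval of $[0,e^\Lambda]$ on which $|y|,|u|,w\le1$. There,
\begin{equation}\label{euler}
\ip{\nabla h(X)}X-h(X)=\eps^2r\,(25+q_\ell+uq_u)-H_r\,e^{-6\Lambda}/r .
\end{equation}
This has absolute value at most $32\eps^2r+2e^{-3\Lambda}$. Since $\cE_0(0)=1/9$ and $\int_0^{t_*}tr\,dt\le1+\Lambda$, identity \eqref{Ez} gives, for small $\eps$,
\[
|\cE_0-\tfrac19|\le32\eps^2(1+\Lambda)+e^{-\Lambda}\le\tfrac1{18}.
\]
Hence $w\le4\cE_0\le2/3$ and $\|V\|\le1/2$. By \eqref{avg}, $\|X\|\le1/2$.

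The equation for the second coordinate is
\begin{equation}\label{ueq}
u''+2u'=w(\cos\kappa\ell-u).
\end{equation}
Equivalently, $(u+u')'+(u+u')=\psi$, where $\psi=(1-w)u+w\cos\kappa\ell\in[-1,1]$. All of $u,u',\psi$ tend to $0$ as $\tau\to-\infty$. Integrating twice with the factor $e^\tau$ gives $|u+u'|<1$ and $|u|<1$. Thus all three inequalities defining $t_*$ are strict at $t_*$, and so $t_*=e^\Lambda$.

\emph{Step 3: $w$ is bounded below on average.} By \eqref{ref} and \eqref{euler},
\[
\tfrac19\le2\cE_0=t^2h(X)+\tfrac{t^2}2\ip{\nabla h(X)}X+\ip XV'+2\ip XV\le4w+\ip XV'+\|X\| .
\]
For $\tau\in[3,\Lambda]$ we have $\|X\|\le e^{-2\tau}+\eps\le1/90$, and so $|\ip XV|\le1/180$. Hence every interval $I\subset[3,\Lambda]$ with $|I|\ge1$ satisfies
\[
\int_Iw\,d\tau\ge\frac14\Big(\frac{|I|}{10}-\frac1{90}\Big)\ge\frac{|I|}{50}.
\]

\emph{Step 4: oscillation of $u$.} Since $\ell=\log w-2\tau$, we have $w|\cos\kappa\ell-\cos2\kappa\tau|\le\kappa w|\log w|\le\kappa$. The interval $I_j=\{\tau:|2\kappa\tau-j\pi|\le\pi/3\}$ has length $\pi/(3\kappa)$, and $(-1)^j\cos2\kappa\tau\ge1/2$ on it. Suppose that $I_j\subset[3,\Lambda]$ and that $(-1)^ju\le1/4$ throughout $I_j$. Integrating \eqref{ueq} and using $|u'+2u|\le2$, we find
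\[
4\ge\int_{I_j}\Big(\frac w4-\kappa\Big)d\tau\ge\frac\pi{3\kappa}\Big(\frac1{200}-\kappa\Big)=\frac{4\pi}3,
\]
which is false. So each $I_j\subset[3,\Lambda]$ contains a time with $(-1)^ju>1/4$. The values of $X$ at the times chosen in $I_j$ and $I_{j+1}$ are more than $\eps/2$ apart. There are $2\kappa^2\eps^{-2}/\pi+O(1)$ such intervals, which proves the lemma.
\end{proof}

To chain such blocks, we must bring the motion to rest inside a flat region. Let $\cF$ be the class of nonnegative convex $C^\infty$ functions with Lipschitz gradient, and let $U_f$ be the interior of $\{f=0\}$. We say that an orbit or reference curve of $f\in\cF$ \emph{settles} if both of its components lie in $U_f$ at some time. By \eqref{ref} or \eqref{vk}, the second component is constant from then on, and the first converges to it along a segment in $U_f$.

\begin{lemma}\label{lem:block}
For every sufficiently small $\eps>0$ there is $\hat h\in\cF$ on $\R^2$ whose reference curve from $0$ settles, has both components in $\bar B(0,2)$ at all times, and satisfies $\cN_{\eps/2}(X)\ge c_0\eps^{-2}$.
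\end{lemma}
\begin{proof}
Take $h$ and $p$ from Lemma~\ref{lem:osc}, and let $z^*$ be the minimizer. We perturb $h$ at most three times, each time so slightly that the bound on $\cN_{\eps/2}$ persists.

Let $c>\min h$. Let $\varphi$ be smooth, convex and zero exactly on $(-\infty,0]$, with $\varphi'=1$ on $[c-\min h,\infty)$. Then $h_1=\varphi(h-c)\in\cF$, and $\nabla h_1\to\nabla h$ uniformly as $c\downarrow\min h$. Take $c$ so close to $\min h$ that $S=\{h\le c\}\subset B(p,1)$.

Choose $\varrho>0$ with $\bar B(z^*,\varrho)\subset S$. Convexity gives
\[
\ip{\nabla h_1(X)}{X-z^*}-h_1(X)\ge\varrho\|\nabla h_1(X)\| .
\]
By \eqref{Ez} and \eqref{avg}, the reference curve of $h_1$ is bounded and $\int_0^\infty t\|\nabla h_1(X)\|\,dt<\infty$. Hence $V$ and $X$ converge to a common limit $x_\infty$. Also $\int_0^\infty t\,h_1(X)\,dt<\infty$, so $\liminf_{t\to\infty}t^2h_1(X)=0$ and $x_\infty\in S$. If $x_\infty$ is interior to $S$, the curve settles.

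Otherwise $h(x_\infty)=c$. For $\rho>0$ put
\[
\nu=-\frac{\nabla h(x_\infty)}{\|\nabla h(x_\infty)\|},\qquad z=x_\infty+\rho\nu,\qquad\sigma(x)=\ip{z-x}\nu,\qquad B=\bar B(z,2\rho).
\]
Fix $\rho$ so small that $\ip{\nabla h}\nu\le0$ on $B$ and $h<c$ on $B\cap\{\sigma\le0\}$. At a suitable large time $T$,
\[
\cE_z(T)<4\rho^2,\qquad\|X(T)-z\|<2\rho,\qquad\sigma(X(T))>0 .
\]
For small $\lambda>0$ these inequalities also hold for $h_2=h_1+\lambda\sigma_+^2$ and its reference curve, which we now denote by $(X,V)$. Since $h_2(z)=0$, \eqref{Ez} and \eqref{avg} keep $V$ and $X$ in $B$ for $t\ge T$. Consequently,
\[
\frac d{dt}\sigma(V)=\frac t2\ip{\nabla h_2(X)}\nu\le-\lambda t\,\sigma(X)_+\qquad(t\ge T).
\]
If $\sigma(V)$ stayed nonnegative, \eqref{avg} would give $\sigma(X(t))\ge T^2\sigma(X(T))/t^2$, and the last display would force $\sigma(V)\to-\infty$. So the nonincreasing function $\sigma(V)$ becomes negative, and by \eqref{avg} so does $\sigma(X)$. At some time, therefore, $X$ and $V$ both lie in the open set $\{h<c\}\cap\{\sigma<0\}$, where $h_2=0$. A sufficiently fine mollification of $h_2$ belongs to $\cF$, and its reference curve settles.

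In either case, the resulting function has a zero $z'\in B(p,1)$. By \eqref{Ez} and \eqref{avg}, $V$ and $X$ remain in $\bar B(z',1)\subset\bar B(p,2)$. Translating $p$ to $0$ gives $\hat h$.
\end{proof}

\subsection{Optimality of the exponent and of the dimension factor}
The next lemma is a version of \cite[Proposition 5.1]{Mor} for interior limit points that also covers the algorithm.

\begin{lemma}\label{lem:insert}
Let $f,h\in\cF$. Suppose that the orbit of $f$ settles with limit $p$, and that both components of the reference curve $(X,V)$ of $h$ from $p$ stay in $U_f$. Fix $t>0$. As $\lambda\downarrow0$, the orbit of $f+\lambda h$ at time $t/\sqrt\lambda$ (for the algorithm, at index $\lfloor t/\sqrt{s\lambda}\rfloor$) tends to $(X(t),V(t))$.

In particular, if the reference curve settles with limit $p'$, then the orbit of $f+\lambda h$ settles for small $\lambda$, and its limit tends to $p'$.
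\end{lemma}
\begin{proof}
Fix a closed ball $B\subset U_f$ centred at $p$, and let $\delta\in(0,t)$ be small. By continuous dependence there is a time, independent of $\lambda$, at which both components of the orbit of $f+\lambda h$ are within $\delta^2$ of $p$ for all small $\lambda$. From that state, continue with the objective $\lambda h$ alone. Call the result the auxiliary orbit. Rescale time by the factor $\sqrt\lambda$, or $\sqrt{s\lambda}$ for the algorithm.

Consider rescaled times up to $\delta$. As long as gradients are evaluated in $B$, the component $v$ moves by at most $\delta^2\sup_B\|\nabla h\|$; for the algorithm we use $t_k\le k$. The points $x$, and $y_k$ for the algorithm, are convex combinations of the starting position and values of $v$. So the auxiliary orbit stays within $C\delta^2$ of $p$, with $C$ independent of $\delta$ and $\lambda$. The same is true of $(X,V)$ on $[0,\delta]$.

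On $[\delta,t]$ the system \eqref{ref} is nonsingular and Lipschitz. In continuous time the rescaled auxiliary orbit solves it. For the algorithm, $a=0$ implies $t_k/k\to1/2$. Hence \eqref{vk} is a consistent one-step discretization of the system with step $\sqrt{s\lambda}$, and its error tends to zero by the discrete Gronwall inequality.

By the stability estimate following \eqref{Ez}, the auxiliary orbit is thus within $C'\delta^2+o(1)$ of $(X,V)$ on $[\delta,t]$ as $\lambda\downarrow0$, with $C'$ independent of $\delta$. The set $X([0,t])$ is a compact subset of $U_f$. So, for small $\delta$ and then small $\lambda$, all gradients are evaluated in $U_f$, where $\nabla f=0$. The auxiliary orbit is therefore the true one. Letting $\lambda\to0$ and then $\delta\to0$ proves the first assertion.

For the second, choose $t$ with $X(t),V(t)\in U_h$ and note that $U_{f+\lambda h}=U_f\cap U_h$.
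\end{proof}

\begin{theorem}\label{thm:sharp}
For either of the two critical dynamics, the following hold.
\begin{itemize}
\item[(i)] Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\eps)\to0$ as $\eps\to0$. There is a coercive convex $f\in C^\infty(\R^2)$ with $L$-Lipschitz gradient whose orbit from $x_0=0$ satisfies
\[
\cN_{\eps_j}(x)\ge\omega(\eps_j)\,\eps_j^{-2}
\]
along a sequence $\eps_j\to0$. In particular, $f$ can be chosen so that $\cV_p(x)=\infty$ for every $0<p<2$.
\item[(ii)] For every $n$ there are a coercive convex $f\in C^\infty(\R^n)$ with $L$-Lipschitz gradient and a point $x_0$ such that $D\le6$, $\|\nabla f(x_0)\|\le1$ and $\cN_1(x)\ge n-1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $f^{(0)}\in\cF$ be coercive, vanish near $0$, and have an $L/2$-Lipschitz gradient. Its orbit is constant and settles.

Suppose that the orbit of $f^{(j-1)}\in\cF$ settles with limit $p$. Choose $\rho>0$ with $\bar B(p,2\rho)\subset U_{f^{(j-1)}}$. Take $\eps$ so small that Lemma~\ref{lem:block} applies and that $\eps_j:=\rho\eps/2$ satisfies $\eps_j<1/j$ and $\omega(\eps_j)\le c_0\rho^2/4$. With $\hat h$ and $(X,V)$ from that lemma, put
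\[
h_j(x)=\rho^2\,\hat h\big((x-p)/\rho\big),\qquad f^{(j)}=f^{(j-1)}+\lambda_jh_j .
\]
The reference curve of $h_j$ from $p$ is $(p+\rho X,p+\rho V)$. By Lemma~\ref{lem:insert}, for all small $\lambda_j>0$ the orbit of $f^{(j)}$ settles and satisfies
\[
\cN_{\eps_j}(x)\ge c_0\eps^{-2}=\frac{c_0\rho^2}{4\eps_j^2}\ge\frac{\omega(\eps_j)}{\eps_j^2}.
\]
Once $\lambda_j$ is fixed, there are a ball $B_j$ and a number $\theta_j>0$ such that this bound persists whenever the gradient changes by at most $\theta_j$ on $B_j$.

When choosing $\lambda_j$, we also require
\[
\lambda_j\sup_{B_i}\|\nabla h_j\|\le2^{-j}\theta_i\ \ (1\le i<j),\qquad
\lambda_j\|h_j\|_{C^j(\bar B(0,j))}\le2^{-j},\qquad
\lambda_j\,\mathrm{Lip}(\nabla h_j)\le2^{-j-1}L .
\]
Then $f=f^{(0)}+\sum_j\lambda_jh_j$ has all the stated properties. For $\omega(\eps)=1/\log(1/\eps)$ and $p<2$, we get $\cV_p(x)\ge\eps_j^{p-2}\omega(\eps_j)\to\infty$.

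(ii) Let $p_j=r_j\mathbf e_j$, where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis and $2>r_1>\dots>r_n>1$. Put $x_0=p_1$. The open half-space
\[
H_j=\{x:\|x-p_{j+1}\|<\|x-p_j\|\}
\]
contains $p_{j+1},\dots,p_n$. So the open convex set $W_j=B(0,2)\cap H_1\cap\dots\cap H_{j-1}$ contains the segment $[p_j,p_{j+1}]$.

Let $h_j=\varphi(\mathrm{dist}(\cdot,H_j))\in\cF$, where $\varphi$ is smooth, convex, zero on $(-\infty,0]$, and has $\varphi'=1$ on $[\theta,\infty)$. Consider its reference curve from a point $p$ near $p_j$. Both components move along the normal to $H_j$. Until $X$ is within $\theta$ of $H_j$, the displacements of $X$ and $V$ are $t^2/8$ and $t^2/4$. As $V$ never moves back, $X$ crosses the remaining layer in time $O(\theta)$, during which $V$ moves by $O(\theta)$. Hence the curve settles within $O(\theta)$ of the mirror image of $p$ in $\partial H_j$. The mirror image of $p_j$ is $p_{j+1}$. So, if $\theta$ and $\|p-p_j\|$ are small, the curve stays in $W_j$ and ends as close to $p_{j+1}$ as we wish.

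Start with a coercive $f^{(1)}\in\cF$ that has zero set $\bar B(0,2)$ and an $L/2$-Lipschitz gradient. Put $f^{(j+1)}=f^{(j)}+\lambda_jh_j$, and note that $W_j\subset U_{f^{(j)}}$. Take $\theta$ small, and then $\lambda_1,\dots,\lambda_{n-1}$ successively small. By Lemma~\ref{lem:insert} and continuous dependence, the orbit of $f=f^{(n)}$ passes within $1/10$ of $p_1,\dots,p_n$ in this order. Since $\|p_{j+1}-p_j\|>\sqrt2$, we get $\cN_1(x)\ge n-1$.

For small $\lambda_j$, the gradient of $f$ is $L$-Lipschitz and $\|\nabla f(x_0)\|\le1$. The orbit lies in $\{f\le f(x_0)\}\subset\{f^{(1)}\le f(x_0)\}\subset B(0,3)$, so $D\le6$.
\end{proof}

\begin{remark}
Let $n\ge2$. Adding a quadratic in the unused variables extends the example in (i) to $\R^n$. Theorems~\ref{thm:cont}, \ref{thm:disc} and~\ref{thm:sharp} then show that all bounded orbits of the critical dynamics have finite $p$-variation if and only if $p\ge2$.

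The bound on $\cN_\eps$ is optimal in $\eps$ and in $n$ separately; we do not claim joint optimality. The best constant in the bound on $\cV_2$ has order between $n$ and $n^3$, and we leave its exact order open.
\end{remark}

\end{document}
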